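\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Response Regions of Shallow PoLU Networks with Linearly Independent Weights:\\ Exact Counts and a Jump at Slope One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the lower bound of Li, Ding and Li on the number of response regions of one hidden layer of Power Linear Units (PoLUs) can be improved. We consider $w$ units with linearly independent weight vectors, which is the generic case when there are $d\ge w$ inputs, and we read ``monotonic'' as monotonic in each input. The known lower bound is then $2^w$, as for ReLU.
First, we find the exact maximum for every power $n\ge1$ and for $n\le 1/w$. For $d=w$ and $n>1$ it is $\frac12\big(4^w+\binom{2w}{w}\big)-1$.
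Second, we prove an upper bound for all $n<1$ that is tight up to a factor of two as $n\to1$. For $d=w$ it is $(3.9027\ldots)^{w+o(w)}$.
Third, we deduce that, for every fixed ratio $d/w\ge1$, such networks can have exponentially more response regions with $n>1$ than with any $n\le1$.
Furthermore, the maxima depend only on the slope of the activation to the left of zero, so they are the same for ELU with $\alpha=n$. If $d$ is large enough in terms of $w$ and $n$, they remain the maxima over all weights.
\end{abstract}

\section{Introduction}

A common way to measure the flexibility of a neural network is to count the pieces of the function that it computes. For Rectified Linear Units (ReLUs) these pieces are linear regions, and for one hidden layer their maximal number is known exactly. With $d$ inputs and $w$ units it is $\sum_{j=0}^{d}\binom wj$ \cite{zaslavsky,pascanu}, which equals $2^w$ when $d\ge w$.

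Li, Ding and Li \cite{polu} carried this measure over to activations with a curved negative part. They introduced the Power Linear Unit (PoLU), whose slope to the left of zero is a parameter $n$, and they counted \emph{response regions}, on which the function is differentiable and monotonic. Their Theorem~1 transfers the ReLU count to one layer of PoLUs as a lower bound. Their Theorem~2 gives a larger lower bound for deep networks when $n>1$, and on this basis they regard networks with $n>1$ as more flexible. That comparison is between lower bounds only, and for one hidden layer their bound does not depend on $n$. It leaves open how many response regions a layer can have, and whether the maximum changes at $n=1$.

In this paper, we address both questions for one hidden layer with linearly independent weight vectors. Table~\ref{tab:main} shows the results for $d=w$. The base of the exponential rises from $3$ to $3.9027\ldots$ as $n$ goes from $0$ to $1$. It drops to $2$ at $n=1$, where the activation has no corner. It then jumps to $4$ and stays there. Thus the threshold suggested in \cite{polu} is real, and it is already present in one layer.

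\begin{table}[h]
\centering
\caption{Maximal number of response regions for one hidden layer with $d=w\ge2$ and linearly independent weight vectors. The first row counts linear regions. The same values hold for ELU with $\alpha=n$.}
\label{tab:main}
\medskip
\begin{tabular}{llrrr}
\hline
Activation & Maximum & $w=2$ & $w=4$ & $w=10$\\
\hline
ReLU (also the bound in \cite{polu}) & $2^w$ & 4 & 16 & 1024\\
PoLU, $n\le 1/w$ & $3^w-1$ & 8 & 80 & 59048\\
PoLU, best $n<1$ & $(3.9027\ldots)^{w+o(w)}$ & & & \\
PoLU, $n=1$ & $2^w-1$ & 3 & 15 & 1023\\
PoLU, every $n>1$ & $\frac12\big(4^w+\binom{2w}{w}\big)-1$ & 10 & 162 & 616665\\
\hline
\end{tabular}
\end{table}

The reason for the jump is geometric. The gradient of the network is a linear function of the vector of slopes of its units, and each activation pattern confines that vector to a box. When $n>1$, all $2^w$ boxes have a common point. When $n<1$, they lie in different faces of a cube, and the Upper Bound Theorem for polytopes limits how many of them a subspace can meet.

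\section{Related Work}

Pascanu et al.\ \cite{pascanu} counted the regions of a shallow ReLU network with Zaslavsky's theorem \cite{zaslavsky}, and Mont\'ufar et al.\ \cite{montufar} obtained lower bounds for deep networks by folding the input space. Serra et al.\ \cite{serra} sharpened the upper and lower bounds. They also showed that, when the inputs outnumber the units, a shallow ReLU network can have more regions than a deep one with the same number of units. Goujon et al.\ \cite{goujon} treated general piecewise linear activations. Mont\'ufar, Ren and Zhang \cite{maxout} found sharp bounds for shallow maxout networks, together with an upper bound theorem for Minkowski sums. In all of these works the gradient is constant on each region.

Less is known for curved activations such as the Exponential Linear Unit (ELU) \cite{elu} and PoLU. Telgarsky \cite{telgarsky} bounded the oscillations of piecewise polynomial networks along lines. Bianchini and Scarselli \cite{bianchini} and Gharesifard \cite{ghar} bounded the Betti numbers of superlevel sets for smooth activations. These bounds concern other quantities and do not distinguish $n>1$ from $n<1$. We know of no earlier exact count of response regions for PoLU or ELU, and of no upper bound that separates the two ranges. Full-rank weight matrices with no more units than inputs are also the setting of Nguyen et al.\ \cite{nguyen}, who study the connectedness of decision regions.

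Our tools are classical. Lemma~\ref{lem:cells} is the usual deletion and restriction argument for hyperplane arrangements \cite{zaslavsky}. The upper bound for $n<1$ uses McMullen's theorem \cite{mcmullen}, and the matching construction uses the link between totally positive matrices and cyclic polytopes \cite{sturmfels}. The bounds for small $n$ are robust versions of Odlyzko's observation that a $D$-dimensional subspace contains at most $2^D$ vertices of a cube \cite{odlyzko}. Theorem~\ref{thm:all} uses a standard counting method of o-minimal geometry; see Basu \cite{basu}.

\section{Response Regions of One Layer}

In this section we relate the number of response regions to the slope of the activation. We begin with the definitions. Our $d$ and $w$ are the $n_0$ and $n_1$ of \cite{polu}. We write $[w]=\{1,\dots,w\}$, and $\one$ denotes the all-ones vector.

\begin{defn}
A \emph{unit of slope $s>0$} is a continuous function $f:\R\to\R$ such that $f(t)=t$ for $t\ge0$, and $f'$ is an increasing homeomorphism from $(-\infty,0)$ onto $(0,s)$.
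\end{defn}

PoLU has $f(t)=(1-t)^{-n}-1$ for $t<0$ and is a unit of slope $n$. ELU has $f(t)=\alpha(e^t-1)$ for $t<0$ and is a unit of slope $\alpha$.

\begin{defn}
A \emph{network} with $d$ inputs and $w$ units is a function
\[
F(x)=c_0+\sum_{i=1}^w c_i f(z_i),\qquad z_i=a_i\cdot x+b_i,\qquad x\in\R^d .
\]
Let $M$ be the $d\times w$ matrix whose $i$-th column is $c_ia_i$. The network has \emph{full rank} if $M$ has rank $w$, that is, if the $a_i$ are linearly independent and $c_1,\dots,c_w$ are nonzero.
\end{defn}

For $d\ge w$, all choices of weights outside a set of measure zero have full rank.

\begin{defn}\label{def:region}
A \emph{response region} of $F$ is a connected component of the set of points near which $F$ is continuously differentiable and at which no partial derivative vanishes. For $d\ge w\ge1$, let $R_s(d,w)$ be the maximal number of response regions of a full-rank network whose activation is a given unit of slope $s$.
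\end{defn}

This is Definition~3 of \cite{polu}, with ``monotonic'' read as monotonic in each input. The maximum does not depend on the basis of $\R^d$, since a change of basis can be absorbed into the $a_i$. We will see that it depends on $f$ only through $s$, and that weak monotonicity gives the same regions for almost all weights.

\begin{thm}\label{thm:exact}
Let $d\ge w\ge1$. The maximal number of response regions of a full-rank network satisfies the following.
\begin{enumerate}
\item[(a)] If $s>1$, then $\displaystyle R_s(d,w)=\sum_{j=0}^{w-1}\binom dj\sum_{l=j}^{w}\binom wl$.
\item[(b)] If $s=1$, then $\displaystyle R_s(d,w)=\sum_{j=0}^{w-1}\binom dj$.
\item[(c)] If $s<1$, then $\displaystyle R_s(d,w)\ge\sum_{j=0}^{w-1}\binom dj2^{w-j}$, with equality if also $s\le1/w$.
\end{enumerate}
\end{thm}

For the remaining slopes we put
\begin{equation}\label{eq:psi}
\psi_j=\sum_{0\le m\le (w-j)/2}\binom{j+m-1}{m}2^{w-j-m},
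\qquad
\Psi(d,w)=\sum_{j=0}^{w-1}\binom dj\psi_j .
\end{equation}
Here $\binom{j+m-1}{m}$ is the number of $j$-tuples of nonnegative integers with sum $m$. In particular, $\psi_0=2^w$.

\begin{thm}\label{thm:below}
Let $d\ge w\ge1$. For every $s<1$ we have $R_s(d,w)<2\Psi(d,w)$. Conversely, there is $s_0=s_0(d,w)<1$ such that $R_s(d,w)\ge\Psi(d,w)$ whenever $s_0<s<1$.
\end{thm}

\subsection{From regions to subspaces and boxes}

Wherever no $z_i$ is zero, we have
\[
\nabla F(x)=Mu,\qquad u=(f'(z_1),\dots,f'(z_w)).
\]
For $S\subseteq[w]$, let $O_S$ be the set of inputs with $z_i<0$ for $i\in S$ and $z_i>0$ for $i\notin S$. On $O_S$ the vector $u$ lies in the box
\[
B_S=\{u\in\R^w:\ 0<u_i<s\text{ for }i\in S,\quad u_i=1\text{ for }i\notin S\}.
\]
If $s\ne1$, we call every $S$ \emph{admissible}. If $s=1$, only $S=[w]$ is admissible. Let $r(M,S)$ be the number of vectors in $\{+,-\}^d$ that occur as the signs of $Mu$ for some $u\in B_S$.

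\begin{lem}\label{lem:signs}
A full-rank network has exactly $\sum_S r(M,S)$ response regions, where the sum is over the admissible sets.
\end{lem}

\begin{proof}
By full rank, $z_1,\dots,z_w$ can be completed to an affine coordinate system of $\R^d$.

Let $s\ne1$. At a point with $z_i=0$, the one-sided derivatives of $F$ in the coordinate $z_i$ are $c_i$ and $sc_i$, so $F$ is not differentiable there. Hence every response region lies in one set $O_S$. Up to a homeomorphism of its domain, the map $x\mapsto u$ on $O_S$ is the projection $B_S\times\R^{d-|S|}\to B_S$. The points of $B_S$ with a given sign vector form a convex set, so their preimage is connected. By continuity, different sign vectors give different regions.

Let $s=1$. Then $F$ is continuously differentiable, and $u$ ranges over $(0,1]^w$. Replacing every $z_i$ by $\min(z_i,0)$ moves $x$ along a segment on which $u$ is constant. On the set where all $z_i\le0$, the map $x\mapsto u$ is, up to a homeomorphism, the projection $(0,1]^w\times\R^{d-w}\to(0,1]^w$. So again the inputs with a given sign vector form a connected set. A vector in $\{+,-\}^d$ that occurs on $(0,1]^w$ also occurs on its interior $B_{[w]}$.
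\end{proof}

Suppose that the network has full rank and that no row of $M$ sums to zero. If $F$ is differentiable at $x$ and $(Mu)_k=0$ there, then $M_{ki}\neq0$ for some $i$ with $z_i<0$. Varying this $z_i$ makes the $k$-th partial derivative take both signs. For these weights, the response regions are therefore also the maximal connected open sets on which $F$ is differentiable and each partial derivative is everywhere $\ge0$ or everywhere $\le0$.

\begin{lem}\label{lem:cells}
Let $B$ be a nonempty convex set that is open in its affine hull, and let $\ell_1,\dots,\ell_d$ be affine functions on $B$. Call $J\subseteq[d]$ \emph{feasible} if the $\ell_k$, $k\in J$, have a common zero in $B$. Call it \emph{transversal} if, in addition, their linear parts are independent on the affine hull of $B$. The number of vectors in $\{+,-\}^d$ that occur as the signs of $(\ell_1,\dots,\ell_d)$ on $B$ is at most the number of transversal sets. Equality holds if every feasible set is transversal.
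\end{lem}

\begin{proof}
We use induction on $d$. For $d=0$ both numbers are $1$. If $\ell_d$ has no zero in $B$, dropping it changes neither number. If $\ell_d$ vanishes on all of $B$, the first number is $0$, and $\{d\}$ is feasible but not transversal.

Otherwise, $B'=B\cap\{\ell_d=0\}$ is a relatively open convex set of dimension $\dim B-1$. Each sign class of $\ell_1,\dots,\ell_{d-1}$ in $B$ is convex and relatively open. It is cut in two by $\ell_d$ exactly when it meets $B'$. So the count for $d$ functions on $B$ is the sum of the counts for $d-1$ functions on $B$ and on $B'$. For $J\subseteq[d-1]$, the set $J\cup\{d\}$ is feasible (transversal) on $B$ exactly when $J$ is feasible (transversal) on $B'$. The claim follows from the induction hypothesis.
\end{proof}

Let $M_J$ consist of the rows of $M$ in $J$, and let $M_{J,S}$ be its restriction to the columns in $S$. We call $(J,S)$ a \emph{good pair} for $M$ if
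\[
S\text{ is admissible},\qquad \operatorname{rank}M_{J,S}=|J|,\qquad \ker M_J\cap B_S\ne\emptyset .
\]
Since $0\notin B_S$, every good pair satisfies
\begin{equation}\label{eq:size}
|J|\le\min(|S|,\,w-1).
\end{equation}

\begin{lem}\label{lem:pairs}
$R_s(d,w)$ is the maximal number of good pairs of a real $d\times w$ matrix of any rank. It is attained by all networks in a nonempty open set of weights.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:signs} and~\ref{lem:cells}, a full-rank network has at most as many response regions as $M$ has good pairs.

Conversely, take a matrix with the maximal number of good pairs. Each good pair stays good under a small perturbation. Indeed, the rank condition is open, and it allows us to restore $M_Ju=0$ by a small change of the coordinates $u_i$, $i\in S$. In a small neighborhood of the matrix, consider the $M$ such that
\begin{enumerate}
\item[(i)] all square submatrices of $M$ are nonsingular, and
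\item[(ii)] for $S\ne[w]$ and $|J|=|S|+1$, the matrix obtained by appending the column $M_{J,[w]\setminus S}\one$ to $M_{J,S}$ is nonsingular.
\end{enumerate}
These conditions exclude the zeros of finitely many nonzero polynomials, so they define a nonempty open set. By (i), $M$ has rank $w$, and $M_{J,S}$ has rank $|J|$ whenever $|J|\le|S|$. If $|J|>|S|$, then $\ker M_J$ misses $B_S$, by (i) for $S=[w]$ and by (ii) otherwise. So Lemma~\ref{lem:cells} holds with equality on every box.
\end{proof}

\subsection{The exact counts}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Parts (a) and (b).} The stated sums count the pairs $(J,S)$ with $S$ admissible that satisfy \eqref{eq:size}. Hence they are upper bounds.

For the lower bounds, choose all rows of $M$ in the hyperplane $\one^\perp$. Any $w-1$ coordinates are free parameters on this hyperplane, so each minor of order at most $w-1$ is a nonzero polynomial in such rows. Choose the rows so that none of these minors vanishes. Then $M_{J,S}$ has rank $|J|$ for every pair satisfying \eqref{eq:size}, and $\one\in\ker M_J$. If $s>1$, then $\one\in B_S$ for every $S$. If $s=1$, then $\frac12\one\in B_{[w]}$. In both cases all the counted pairs are good, and Lemma~\ref{lem:pairs} applies.

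\emph{Part (c), lower bound.} Let $M_{ki}=(-\varepsilon k)^{i-1}$ with $\varepsilon>0$. Fix $J$ with $|J|=j\le w-1$ and any $S\supseteq[j]$. The submatrix $M_{J,[j]}$ is a nonsingular Vandermonde matrix. For $i>j$, put $u_i=s/2$ if $i\in S$ and $u_i=1$ otherwise. For $i\le j$, write $u_i=\varepsilon^{j+1-i}v_i$. After division by $\varepsilon^j$, the system $M_Ju=0$ reads
\[
\sum_{i=1}^jv_i(-k)^{i-1}+u_{j+1}(-k)^j=O(\varepsilon),\qquad k\in J,
\]
where the right side does not involve the unknowns $v_i$. As $\varepsilon\to0$, the solution $v_i$ tends to the coefficient of $t^{i-1}$ in $u_{j+1}\prod_{k\in J}(t+k)$, which is positive. So for small $\varepsilon$ we have $0<u_i<s$ for all $i\le j$, and $(J,S)$ is good. One $\varepsilon$ works for all of the finitely many pairs, and there are $2^{w-j}$ sets $S$ for each $J$.

\emph{Part (c), upper bound.} Let $s\le1/w$. Fix a set $J$ of size $j$ that occurs in a good pair, so that $E=\ker M_J$ has dimension $D=w-j$. We show that $E$ meets at most $2^D$ boxes. This is clear for $j=0$, so assume $D\le w-1$.

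Write a basis of $E$ as the columns of a $w\times D$ matrix, and choose a set $T$ of $D$ rows whose determinant has maximal absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Therefore
\[
|v_i|\le\sum_{t\in T}|v_t|\qquad\text{for all }v\in E\text{ and }i\in[w].
\]
Suppose that $u\in E\cap B_S$ and $u'\in E\cap B_{S'}$, where $S\cap T=S'\cap T$. Then $|u_t-u'_t|<s$ for $t\in T$, so $|u_i-u_i'|<Ds\le1-s$ for every $i$. An index in exactly one of $S$ and $S'$ would have $|u_i-u'_i|>1-s$. Hence $S=S'$, so $S$ is determined by $S\cap T$.
\end{proof}

\subsection{Slopes below one}

We use the Upper Bound Theorem \cite{mcmullen} in its dual form, summed over all dimensions; see \cite[Sections 8.3 and 8.4]{ziegler}. It states that a polytope of dimension $D\ge1$ with at most $N$ facets has at most
\begin{equation}\label{eq:ubt}
\sum_{i=0}^D2^i\binom{N-D-1+\min(i,D-i)}{\min(i,D-i)}
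\end{equation}
nonempty faces, the polytope itself included.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
\emph{Upper bound.} Fix a set $J$ of size $j$ that occurs in a good pair, and put $E=\ker M_J$ and $D=w-j\ge1$. The set
\[
P=\Big\{u\in E:\ u_i\le1\text{ for all }i,\quad \sum_iu_i\ge0\Big\}
\]
is a polytope with at most $w+1$ facets. It has dimension $D$, because $E$ contains a positive vector, and a small positive multiple of that vector satisfies all inequalities strictly.

Since $s<1$, a point of $E\cap B_S$ lies in $P$, and its tight inequalities are exactly $u_i\le1$ for $i\notin S$. Points from different boxes therefore lie in the relative interiors of different faces of $P$. We apply \eqref{eq:ubt} with $N=w+1$, so that $N-D-1=j$. Using $\binom{j+t}{t}=\sum_{m=0}^t\binom{j+m-1}{m}$, we find that the number of good pairs with this $J$ is at most
\[
\sum_{0\le m\le D/2}\binom{j+m-1}{m}\sum_{i=m}^{D-m}2^i<2\psi_j .
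\]
Summing over $J$ gives $R_s(d,w)<2\Psi(d,w)$.

\emph{Lower bound.} The case $w=1$ follows from Theorem~\ref{thm:exact}(c), so let $w\ge2$. We need one matrix that is nearly extremal for all $J$ at once. Define
\[
K_{ki}=\sum_{m=0}^{w-2}k^mi^m,\qquad k\in[d],\quad i\in[w+1].
\]
Generalized Vandermonde determinants with positive increasing nodes and increasing exponents are positive. By the Cauchy--Binet formula, all minors of $K$ of order at most $w-1$ are therefore positive. Define a $d\times w$ matrix $L$ and a vector $y\in\R^d$ by
\[
L_{ki}=(-1)^i\binom{w-1}{i-1}K_{ki},\qquad -y_k=(-1)^{w+1}K_{k,w+1}.
\]
Since $K_{ki}$ is a polynomial in $i$ of degree at most $w-2$, its $(w-1)$-st finite difference vanishes. This says that $L\one=0$.

Fix $J$ with $|J|=j\le w-1$. Call $S\subseteq[w]$ \emph{alternating} if there is a chain
\[
w+1=i_0>i_1>\dots>i_j,\qquad i_1,\dots,i_j\in S,
\]
in which all consecutive differences are odd. We claim that for such $S$ there is $v\in\R^w$ with
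\begin{equation}\label{eq:v}
L_Jv=y_J,\qquad v_i>0\text{ for }i\in S,\qquad v_i=0\text{ for }i\notin S .
\end{equation}
This is trivial for $j=0$. For $j\ge1$, Cramer's rule shows that the columns $i_0,\dots,i_j$ of $K_J$ have a linear dependence whose coefficients are nonzero and alternate in sign. The signs $(-1)^{i_t}$ also alternate. So the corresponding columns of $(L_J\mid-y_J)$ have a positive dependence. Normalizing the coefficient of $-y_J$ to $1$ gives a solution of $L_Jv=y_J$ that is positive on $\{i_1,\dots,i_j\}$ and zero elsewhere. These $j$ columns of $L_J$ are independent. We can thus give small positive values to the other coordinates in $S$ and correct the coordinates $i_1,\dots,i_j$. This proves \eqref{eq:v}, and it also shows that $L_{J,S}$ has rank $j$.

Next we count alternating sets by building the chain greedily. Let $i_t$ be the largest element of $S$ below $i_{t-1}$ of the opposite parity, and write $i_{t-1}-i_t=2m_t+1$. Put $m=m_1+\dots+m_j$. The condition $i_j\ge1$ means $m\le(w-j)/2$. A given tuple $(m_1,\dots,m_j)$ forces $j$ elements into $S$ and $m$ elements out of $S$, and it leaves the other $w-j-m$ elements free. Different tuples give different sets. This produces $\psi_j$ alternating sets.

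Finally, for $\eta>0$, let
\[
M=L+\frac{\eta}{w}\,y\one^{\mathsf T}.
\]
Given $v$ as in \eqref{eq:v}, put $\bar v=\frac1w\sum_iv_i$, $\theta=1/(1+\eta\bar v)$ and $u=\one-\eta\theta v$. Then $1-\eta\theta\bar v=\theta$, and hence
\[
M_Ju=-\eta\theta L_Jv+\eta(1-\eta\theta\bar v)\,y_J=0 .
\]
Fix $\eta$ so small that, for all of the finitely many pairs $(J,S)$ above, $M_{J,S}$ has rank $|J|$ and $u$ is positive. We have $u_i<1$ on $S$ and $u_i=1$ off $S$. Let $s_0<1$ exceed all coordinates $u_i$, $i\in S$, that arise in this way. For $s_0<s<1$ all these $\Psi(d,w)$ pairs are good, and Lemma~\ref{lem:pairs} completes the proof.
\end{proof}

\section{Comparison of the Slopes}

In this section we compare the counts in two regimes. We first let $d$ grow in proportion to $w$. We then fix $w$ and let $d$ grow, and in that regime we remove the rank assumption.

\subsection{Inputs proportional to the width}

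Define
\[
\beta=\min_{\mu\ge2}\varphi(\mu),\qquad \varphi(\mu)=\mu+\frac{\mu^2}{\mu^2-2}.
\]
The minimum is attained at the root $\mu_*=2.2336\ldots$ of $(\mu^2-2)^2=4\mu$, and $\beta=3.9027\ldots$. The inequality $\beta<4$ can be checked from $\varphi(9/4)=9/4+81/49$.

\begin{thm}\label{thm:rate}
For full-rank networks the following hold.
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$ there is $c>1$ such that, for $d=\lfloor\kappa w\rfloor$ and all sufficiently large $w$,
\[
R_{s'}(d,w)\ge c^{\,w}R_s(d,w)\qquad\text{whenever }s\le1<s'.
\]
\item[(b)] The limit $\gamma(s)=\lim_{w\to\infty}R_s(w,w)^{1/w}$ exists for every $s>0$. It equals $4$ for $s>1$ and $2$ for $s=1$. On $(0,1)$ it is nondecreasing, with
\[
\lim_{s\to0^+}\gamma(s)=3,\qquad\lim_{s\to1^-}\gamma(s)=\beta .
\]
\end{enumerate}
\end{thm}

The limit at zero needs a bound that is uniform in $w$.

\begin{lem}\label{lem:entropy}
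For every $\varepsilon>0$ there is $s_1>0$ such that, for $s<s_1$ and all $w$, every $D$-dimensional subspace $E\subseteq\R^w$ meets at most $2^{D+\varepsilon w}$ of the boxes $B_S$.
\end{lem}

\begin{proof}
Let $s<1$, and assume that $E$ meets some box. Choose $S$ uniformly among the sets whose boxes meet $E$. Let $X\in\{0,1\}^w$ be the indicator vector of $[w]\setminus S$, and let $\Sigma$ be its covariance matrix. The squared distance from $X$ to $E$ is at most $s^2w$. So the $w-D$ smallest eigenvalues of $\Sigma$ sum to at most $s^2w$, while all eigenvalues sum to at most $w$. We bound $1+\lambda/s^2$ by $s^{-2}e^{\lambda}$ for the $D$ largest eigenvalues and by $e^{\lambda/s^2}$ for the others. This gives
\[
\det(I+\Sigma/s^2)\le s^{-2D}e^{2w}.
\]

Put $\delta_i=\mathbb E\operatorname{Var}(X_i\mid X_1,\dots,X_{i-1})$. The determinant is the product of the pivots of Gaussian elimination. The $i$-th pivot is the minimum of $|v|^2+\operatorname{Var}(v\cdot X)/s^2$ over all $v$ with $v_i=1$ and $v_l=0$ for $l>i$. It is therefore at least $1+\delta_i/s^2$. Fix $\theta\in(0,1)$, and let $m$ be the number of indices with $\delta_i\ge\theta$. Then $(\theta/s^2)^m\le s^{-2D}e^{2w}$, and so
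\[
m\le D+w\,\frac{2+\ln(1/\theta)}{2\ln(1/s)} .
\]
The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. By Jensen's inequality, $H(X_i\mid X_1,\dots,X_{i-1})\le\min(1,2\sqrt{\delta_i})$. The chain rule gives $H(X)\le m+2w\sqrt\theta$, and the number of boxes is $2^{H(X)}$. It remains to choose first $\theta$ and then $s_1$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mu\ge2$. In $\Psi(d,w)$, multiply the term with indices $(j,m)$ by $(\mu/2)^{w-j-2m}\ge1$, and extend the sums to all $m\ge0$ and $j\le d$. We obtain
\begin{equation}\label{eq:chernoff}
\Psi(d,w)\le\sum_{j=0}^d\binom dj\mu^{w-j}\sum_{m\ge0}\binom{j+m-1}{m}\Big(\frac2{\mu^2}\Big)^m
=\mu^w\Big(1+\frac{\mu}{\mu^2-2}\Big)^d .
\end{equation}
In particular, $\Psi(w,w)\le\beta^w$.

\emph{Part (a).} By Theorems~\ref{thm:exact}(b) and~\ref{thm:below}, we have $R_s(d,w)<2\Psi(d,w)$ for all $s\le1$. Keeping only $l=j+1$ in Theorem~\ref{thm:exact}(a) gives $R_{s'}(d,w)\ge\binom{d+w}{w-1}$. By Stirling's formula, the $w$-th root of this binomial coefficient tends to
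\[
\mu\Big(1+\frac1{\mu-1}\Big)^\kappa,\qquad\text{where }\mu=1+\kappa .
\]
If $\kappa>1$, then $\mu>2$, so $\mu/(\mu^2-2)<1/(\mu-1)$, and \eqref{eq:chernoff} has a strictly smaller exponential rate. If $\kappa=1$, the limit is $4>\beta$.

\emph{Part (b).} The values for $s\ge1$ follow from Theorem~\ref{thm:exact}. Let $s<1$. The number of good pairs of a block diagonal matrix is the product of the numbers for its blocks. So $R_s(w,w)$ is supermultiplicative in $w$. By Fekete's lemma, $\gamma(s)$ exists and equals $\sup_wR_s(w,w)^{1/w}$. The boxes grow with $s$, so $\gamma$ is nondecreasing on $(0,1)$.

Theorem~\ref{thm:exact}(c) gives $\gamma(s)\ge3$. For $s<s_1$, Lemma~\ref{lem:entropy} gives
\[
R_s(w,w)\le\sum_j\binom wj2^{w-j+\varepsilon w}=(3\cdot2^\varepsilon)^w .
\]
This proves the limit at zero.

Theorem~\ref{thm:below} and \eqref{eq:chernoff} give $\gamma(s)\le\beta$. Theorem~\ref{thm:below} also gives $\lim_{s\to1^-}\gamma(s)\ge\Psi(w,w)^{1/w}$ for every $w$. It remains to show that $\Psi(w,w)\ge\beta^{w-o(w)}$. Let $Y_1,\dots,Y_w$ be independent copies of a random variable $Y$ with
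\[
\Pr(Y=0)=\mu_*/\beta,\qquad\Pr(Y=2m+1)=(2/\mu_*^2)^m/\beta\quad(m\ge0).
\]
These probabilities sum to $\varphi(\mu_*)/\beta=1$. Moreover, $\mathbb E(1-Y)=\mu_*\varphi'(\mu_*)/\beta=0$, and the variance is finite and positive. The probability that exactly $j$ of the $Y_i$ are nonzero and that their sum is $j+2m$ equals
\[
\binom wj\binom{j+m-1}{m}2^{w-j-m}\cdot(\mu_*/2)^{w-j-2m}\,\beta^{-w}.
\]
By the central limit theorem, the event $1\le w-\sum_iY_i\le\sqrt w$ has probability at least some $p>0$ for all large $w$. On this event $(j,m)$ indexes a term of $\Psi(w,w)$. Hence $\Psi(w,w)\ge p\,\beta^w(\mu_*/2)^{-\sqrt w}$.
\end{proof}

\subsection{Many inputs and arbitrary weights}

\begin{thm}\label{thm:all}
Fix $w\ge1$ and a PoLU or ELU of slope $s$. For all sufficiently large $d$, the maximal number of response regions over \emph{all} networks with $d$ inputs and $w$ units equals $R_s(d,w)$. As $d\to\infty$,
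\[
R_s(d,w)\Big/\binom d{w-1}\ \longrightarrow\
\begin{cases}
2&\text{if }s<1,\\
1&\text{if }s=1,\\
w+1&\text{if }s>1.
\end{cases}
\]
\end{thm}

\begin{proof}
For $s\ge1$ the limit follows from Theorem~\ref{thm:exact}. For $s<1$ the lower bound follows from Theorem~\ref{thm:exact}(c). For the upper bound, the sets $J$ with $|J|\le w-2$ contribute $O(d^{w-2})$ good pairs. If a good pair has $|J|=w-1$, then $\ker M_J$ is a line. This line has at most one positive point whose largest coordinate is $1$. So it meets at most one box other than $B_{[w]}$.

It now suffices to show that a network whose matrix $M$ has rank $\rho\le w-1$ has $O(d^{w-2})$ response regions, with a constant depending only on $w$ and $f$. Discard the units with $a_i=0$, which only add a constant. If $\rho=0$, or if a row of $M$ is zero, there are no response regions.

Otherwise, the $d$ coordinate hyperplanes cut the image $V$ of $M$, a space of dimension $\rho$, into pointed cones. A complete flag of faces of this arrangement is determined by a sequence of $\rho-1$ hyperplanes and $\rho$ choices of a side. So there are at most $2^\rho d^{\rho-1}$ complete flags. Barycentric subdivision therefore partitions the open chambers into at most $4^\rho d^{\rho-1}$ relatively open simplicial cones $C$.

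Every response region is open, so it meets some $O_S$. It then contains a connected component of one of the sets
\[
\{x\in O_S:\ Mu\in C\}.
\]
Under the affine map $x\mapsto z$, this set is the preimage of a subset of its image with the same number of components. That subset is described by the signs of the $z_i$, at most $w$ affine equations in $z$, and at most $w$ linear equations and strict inequalities in the numbers $f'(z_i)$. All such subsets belong to finitely many families that are definable in the real exponential field and do not depend on $d$. This field is o-minimal \cite{wilkie}, and in an o-minimal structure the members of a definable family have a uniformly bounded number of connected components \cite[Chapter 3]{dries}. The number of response regions is thus $O(d^{\rho-1})=O(d^{w-2})$.
\end{proof}

\subsection{Discussion of the results}

The results support one part of the explanation in \cite{polu}. The negative part of PoLU meets the line $y=x$ exactly when $n>1$, and this is also exactly when it has a point of slope $1$. Theorem~\ref{thm:exact}(a) is proved by placing the zeros of all partial derivatives near the vector $u=\one$, which then belongs to every box. Theorem~\ref{thm:below} shows that no choice of full-rank weights makes up for the loss of this point.

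The results also limit that explanation. In our setting the power function gives no advantage over the exponential, or over any other unit of the same slope. The two powers $n=1.5$ and $n=2$ tested in \cite{polu} have the same maximum. At $n=1$ and $d=w$, the full-rank maximum $2^w-1$ is one less than the bound in their Theorem~1. That bound counts the hyperplanes $z_i=0$ as boundaries, but the activation is differentiable there when $n=1$. For example, a single such unit has only one response region.

The rank assumption is used to show that each sign class is connected. For ReLU networks, regions are often counted as activation patterns \cite{serra}. For $s\ne1$, one may likewise count the pairs consisting of an activation pattern and a vector of gradient signs in $\{+,-\}^d$. For arbitrary weights their number is at most $\sum_Sr(M,S)$. By Lemmas~\ref{lem:cells} and~\ref{lem:pairs}, $R_s(d,w)$ is then the exact maximum of this count for all $d\ge w$, without a rank assumption.

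\section{Conclusions}

We studied one hidden layer of PoLUs or ELUs with linearly independent weight vectors. We found the exact maximal number of response regions for slopes $s\ge1$ and $s\le1/w$, and we found its supremum over $s<1$ up to a factor of two. With as many inputs as units, the lower bound $2^w$ of \cite{polu} improves to about $4^w/2$ when the slope exceeds one, and it cannot be improved further within this class. For every fixed ratio $d/w\ge1$, all slopes up to one give exponentially fewer regions.

We have not determined $\gamma(s)$ at a fixed $s\in(0,1)$, nor the maximal number of connected regions for linearly dependent weights when $d$ is comparable to $w$. Our upper bounds do not cover deep networks, so whether the jump at slope one persists with depth is not settled here.

\end{document}
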